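# Sharp convergence rates of Lagrange finite elements with nodal constraints for the contact problem between two membranes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what is gained by raising the polynomial degree $p$ when two membranes in contact are discretized by triangular finite elements, with non-penetration imposed at the equispaced Lagrange nodes. We assume a convex polygonal domain, loads in $L^r$ with $r>4$, a nonzero contact force, and quasi-uniform meshes of size $h$ below a threshold independent of $p$. For $p=4$ and for every $p\ge6$, we prove that the energy error lies between two constant multiples of $h/p$, uniformly in $h$ and $p$. The degrees $2$, $3$, and $5$ are exceptional: they reach the order $h^{3/2}$ when the contact force and the second derivatives of the displacements are bounded and of bounded variation. On a fixed mesh, we compute the limit of $p$ times the error as an explicit lattice sum. The error concentrates in a layer along the element edges that occupies about 15% of each triangle. In the same limit, the negative part of the discrete contact force persists, so the guaranteed a posteriori estimator of Dabaghi, Martin, and Vohralík does not tend to zero.

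**Keywords:** variational inequality, contact problem, nodal constraint, Newton–Cotes weights, $hp$ finite elements, lower error bound, a posteriori error estimate

## 1 Introduction

Consider a variational inequality with the constraint $v\ge0$, approximated by continuous piecewise polynomials of degree $p$ on a triangular mesh of size $h$. The simplest discrete form of the constraint is

$$v_h(x)\ge0\quad\text{at every Lagrange node }x.\tag{1}$$

It leads to a linear complementarity problem that is well suited to semismooth Newton methods. For $p\ge2$, however, it allows $v_h$ to be negative between the nodes.

Dabaghi, Martin, and Vohralík [11] use (1), with arbitrary $p$, for the following problem: find the displacements $u_1,u_2$ of two membranes and the contact force $\lambda$ such that

$$\begin{cases}-\mu_1\Delta u_1-\lambda=f_1,\qquad-\mu_2\Delta u_2+\lambda=f_2&\text{in }\Omega,\\ u_1-u_2\ge0,\quad\lambda\ge0,\quad(u_1-u_2)\lambda=0&\text{in }\Omega,\\ u_1=g,\qquad u_2=0&\text{on }\partial\Omega,\end{cases}\tag{2}$$

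where $\mu_1,\mu_2,g$ are positive constants. They prove well-posedness and a guaranteed a posteriori error bound, and they note that convergence is left unproved for $p\ge2$ [11, Remark 2.6]. The discretization is studied further in [10]. We ask here which degrees actually improve on linear elements, and by how much.

Linear elements converge with order $h$; see Falk [13] for the obstacle problem and Ben Belgacem *et al.* [5] for (2). The regularity of the solution generally limits higher-order methods to $(h/p)^{3/2}$, see the discussion in Papadopoulos [18]. For quadratic elements on triangles, the order $h^{3/2-\epsilon}$ is due to Brezzi, Hager, and Raviart [8] and Wang [20]. These proofs rest on a quadrature rule with nonnegative weights. Closest to our subject, Gaddam and Gudi [14] observed that the argument breaks down on tetrahedra, where the quadratic vertex basis functions have negative integrals, and they modified the method accordingly. Other approaches avoid the difficulty by constraining mean values [9, 16] or values at Gauss-type points [4, 17]. Banz, Schönauer, and Schröder [3] allow general constraint points, but take the convergence rate as an input. To our knowledge, no rate has been established for (1) in general degree, and it has not been shown that negative weights harm the method itself.

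Our results hold on convex polygons, for loads in $L^r$ with $r>4$, for $\lambda\neq0$, and on sufficiently fine quasi-uniform meshes.

1. The energy error is at most $Ch/p$ for all $p\ge2$, and at least $ch/p$ for all $p\ge2$ other than $2,3,5$. The constants depend on neither $h$ nor $p$ (Theorem 4.2).
2. For $p=2,3,5$, the error is $O(h^{3/2})$ if $D^2u_1$, $D^2u_2$, and $\lambda$ are bounded and of bounded variation (Theorem 4.4). For such solutions, quartic elements have a lower order than quadratic ones, and so do all elements of degree six or more.
3. On a fixed mesh, $p^2$ times the squared error converges to $(\mu_1^{-1}+\mu_2^{-1})\int_\Omega\lambda^2\varrho$, where $\varrho$ is an explicit function of the mesh alone (Theorem 5.2).
4. On a fixed mesh, the estimator of [11], evaluated at the exact discrete solution, stays away from zero as $p\to\infty$ (Theorem 6.1).

The common cause is that a polynomial satisfying (1) can have a negative integral. The loads then push the membranes through each other between the nodes. This happens inside the contact zone, even where the exact solution is smooth.

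Section 2 fixes the setting, and Section 3 collects properties of polynomials on the Lagrange lattice. Section 4 contains the a priori bounds. Section 5 identifies the limit as $p\to\infty$, Section 6 treats the a posteriori estimator, and Section 7 concludes.

## 2 Model problem and its finite element discretization

We write $(\cdot,\cdot)_O$ and $\|\cdot\|_O$ for the scalar product and norm of $L^2(O)$, and we drop the index when $O=\Omega$. The energy norm of $\boldsymbol v=(v_1,v_2)$ is given by $|||\boldsymbol v|||_O^2:=\mu_1\|\nabla v_1\|_O^2+\mu_2\|\nabla v_2\|_O^2$. The following is in force throughout.

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^2$ is a convex polygon, and $f_1,f_2\in L^r(\Omega)$ for some $4<r<\infty$. The triangulations $\mathcal T_h$ are conforming, shape-regular, and quasi-uniform, with largest diameter $h$. The degree satisfies $p\ge2$.*

The positive constants $C$, $c$, and $h_0$ may depend on the data and on the mesh regularity, but not on $h$ or $p$. In arguments on a fixed mesh, they may also depend on that mesh. We set $\delta:=h/p$. The symbol $\varepsilon_p$ denotes any nonnegative quantity that is bounded uniformly in $h$ and $p$ and that tends to zero as $p\to\infty$ on a fixed mesh.

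### 2.1 Continuous problem

Problem (2) has a unique weak solution with $\lambda\in L^2(\Omega)$, see [5]. By convexity, $u_1,u_2\in H^2(\Omega)$, see [15]. Define

$$\frac1\mu:=\frac1{\mu_1}+\frac1{\mu_2},\qquad w:=u_1-u_2,\qquad z:=\frac{\mu_1u_1+\mu_2u_2}{\mu_1+\mu_2},\qquad f:=\mu\Big(\frac{f_1}{\mu_1}-\frac{f_2}{\mu_2}\Big).$$

Then $-\mu\Delta w=f+\lambda$ and $-(\mu_1+\mu_2)\Delta z=f_1+f_2$. The gap $w$ is continuous and equals $g>0$ on $\partial\Omega$, so the contact set $\mathcal C:=\{w=0\}$ is a compact subset of $\Omega$. Moreover,

$$D^2w=0\ \text{ a.e. in }\mathcal C,\qquad\lambda=0\ \text{ a.e. in }\Omega\setminus\mathcal C.\tag{3}$$

In particular, $\lambda=-f\mathbf 1_{\mathcal C}\in L^r(\Omega)$.

### 2.2 Discretization by finite elements

Let $X^p$ be the space of continuous piecewise polynomials of degree at most $p$. Let $X_0^p$ and $X_g^p$ be its subsets with boundary values $0$ and $g$. On a triangle $K$ with barycentric coordinates $b_0,b_1,b_2$, the nodes are the points where all $pb_i$ are integers. The basis function of the node $x$ is $\psi_x$, and $I^p$ is the Lagrange interpolation operator. We set

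$$X_+^p:=\{v\in X^p:\ v(x)\ge0\text{ at all nodes }x\}.$$

The discrete solution $\boldsymbol u_h=(u_{1h},u_{2h})$ minimizes $\frac12|||\boldsymbol v|||^2-(f_1,v_1)-(f_2,v_2)$ over all $\boldsymbol v\in X_g^p\times X_0^p$ with $v_1-v_2\in X_+^p$. Define $w_h$ and $z_h$ from $\boldsymbol u_h$ as above. Then

$$|||\boldsymbol u-\boldsymbol u_h|||_O^2=(\mu_1+\mu_2)\|\nabla(z-z_h)\|_O^2+\mu\|\nabla(w-w_h)\|_O^2.\tag{4}$$

The discrete contact force $\lambda_h\in X^p$ of [11, Section 2.2] satisfies the Galerkin form of the first line of (2). In addition, $(\lambda_h,\psi_x)\ge0$ at interior nodes, $(\lambda_h,\psi_x)=0$ at boundary nodes, and $(\lambda_h,w_h)=0$. Hence

$$\mu(\nabla(w_h-w),\nabla v)=(\lambda_h-\lambda,v)\quad\forall v\in X_0^p,\qquad(\lambda_h,v)\ge0\quad\forall v\in X_+^p.\tag{5}$$

Two consequences will be used repeatedly:

$$\mu(\nabla(w_h-w),\nabla\phi)=(\lambda_h-\lambda,\phi)\ge-(\lambda,\phi)\qquad\forall\phi\in X_0^p\cap X_+^p,\tag{6}$$

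$$\mu(\nabla(w_h-w),\nabla(w_h-\tilde w))\le(\lambda,\tilde w-w_h)\qquad\forall\tilde w\in X_g^p\cap X_+^p.\tag{7}$$

Let $R_p$ denote the Ritz projection onto $X^p$ that preserves constant boundary values. Then $z_h=R_pz$. Babuška and Suri [2] proved that $\|\nabla(v-R_pv)\|\le Ch^{\min(p,s-1)}p^{1-s}\|v\|_{H^s(\Omega)}$ for $v\in H^s(\Omega)\cap H_0^1(\Omega)$, $s\ge2$, $p\ge1$. On a convex polygon, the functions with $\Delta v\in C_c^\infty(\Omega)$ are dense in $H^2\cap H_0^1$, and they belong to $H^s$ for some $s>2$, see [15]. Therefore

$$\|\nabla(z-z_h)\|+\|\nabla(w-R_{p-1}w)\|\le\varepsilon_p\delta.\tag{8}$$

We also recall the Markov and Nikolskii inequalities for $v\in\mathbb P_p(K)$:

$$\|\nabla v\|_{L^\infty(K)}\le C\frac{p^2}h\|v\|_{L^\infty(K)},\qquad\|v\|_{L^\infty(K)}\le C\Big(\frac{p^2}h\Big)^{2/q}\|v\|_{L^q(K)}\quad(q\ge1).\tag{9}$$

## 3 Polynomials on the Lagrange lattice

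### 3.1 Signs of the Newton–Cotes weights

On $K$, the basis function of the node with barycentric coordinates $\beta/p$ is $\psi_\beta=\prod_{i=0}^2\binom{pb_i}{\beta_i}$. Its mean value $\omega_\beta$ is a Newton–Cotes weight. It depends neither on $K$ nor on the order of the entries of $\beta$. The weights of low degree are tabulated in [19]. For high degrees, we adapt Bernstein's comparison with Gaussian nodes on an interval [6].

**Lemma 3.1.** *Let $p\ge2$. All the weights $\omega_\beta$ are nonnegative if and only if $p\in\{2,3,5\}$.*

*Proof.* The mean value of $b_0^ib_1^jb_2^k$ is $2\,i!\,j!\,k!/(i+j+k+2)!$. This gives the following values, which are complete up to permutations for $p=2,3,5$.

| $p$ | weights |
|---|---|
| 2 | $\omega_{200}=0,\ \omega_{110}=1/3$ |
| 3 | $\omega_{300}=1/30,\ \omega_{210}=3/40,\ \omega_{111}=9/20$ |
| 4 | $\omega_{220}=-1/45$ |
| 5 | $\omega_{500}=11/1008,\ \omega_{410}=\omega_{320}=\omega_{221}=25/1008,\ \omega_{311}=200/1008$ |
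| 6 | $\omega_{222}=-9/140$ |
| 7 | $\omega_{421}=-343/12960$ |

Let now $p=2n+\gamma\ge8$ with $\gamma\in\{0,1\}$. The Jacobi polynomial $J(t):={}_2F_1(-n,n+3+\gamma;2;t)$ is orthogonal to $\mathbb P_{n-1}$ on $(0,1)$ for the weight $t(1-t)^{1+\gamma}$. Let $t_1<\dots<t_n$ be its zeros, and set

$$Q(t):=J(t)/(t-t_1),\qquad G(t):=t\,(t-1/p)\,(1-t)^\gamma Q(t)^2.$$

The polynomial $G(b_1)$ has degree $p$ and is nonnegative at all nodes. By orthogonality, its mean value is

$$2\int_0^1G(t)(1-t)\,dt=2\Big(t_1-\frac1p\Big)\int_0^1t(1-t)^{1+\gamma}Q(t)^2\,dt.$$

Thus some weight is negative as soon as $t_1<1/p$.

We have $J(0)=1$. For $p=8$, $J=1-14t+56t^2-84t^3+42t^4$ and $J(1/8)=-59/2048$. For $p=9$, $J=1-16t+72t^2-120t^3+66t^4$ and $J(1/9)=-95/2187$. This settles $n=4$.

For $n\ge5$, put $N:=n(n+3+\gamma)$, so that

$$J=1-\tfrac N2t+\tfrac{N(N-4-\gamma)}{12}t^2-\tfrac{N(N-4-\gamma)(N-10-2\gamma)}{144}t^3+\cdots.$$

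Newton's identities for $s_j:=\sum_it_i^{-j}$ give

$$s_2=\tfrac N{12}(N+8+2\gamma),\qquad s_3=\tfrac N{48}\big[(N+2+\gamma)(N+8+2\gamma)+6(4+\gamma)\big].$$

Hence $1/t_1\ge s_3/s_2>(N+2+\gamma)/4\ge p$. □

### 3.2 Piecewise affine interpolation

Let $\partial_{ij}$ be the derivative along the edge vector joining the vertices $i$ and $j$ of $K$. We use the Legendre operator of the triangle,

$$L:=-\sum_{i<j}\partial_{ij}\big(b_ib_j\,\partial_{ij}\,\cdot\,\big).$$

It is symmetric on $C^\infty(\overline K)$ for the $L^2(K)$ product. It acts as multiplication by $n(n+2)$ on the orthogonal complement of $\mathbb P_{n-1}(K)$ in $\mathbb P_n(K)$, see [7]. Consequently,

$$\sum_{i<j}\int_Kb_ib_j|\partial_{ij}v|^2\le p(p+2)\|v\|_K^2\qquad\forall v\in\mathbb P_p(K).\tag{10}$$

The lines $pb_i\in\mathbb Z$ divide each element into $p^2$ congruent subtriangles. Let $I^1$ be the piecewise affine interpolation operator on this submesh. Note that $I^1v\ge0$ everywhere when $v\in X_+^p$.

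**Lemma 3.2.** *For $1\le s<4/3$, there holds $\|v-I^1v\|_{L^s(\Omega)}\le C_s\,\delta\|\nabla v\|$ for all $v\in X^p$.*

*Proof.* By scaling and Hölder's inequality for sums, it suffices to prove $\|v-I^1v\|_{L^s(K)}\le C_sp^{-1}\|\nabla v\|_K$ on the reference triangle, with Cartesian coordinates $(b_1,b_2)$. For $p<12$, this follows from the equivalence of norms in finite dimension. Let $p\ge12$. By symmetry, it is enough to bound the norm over $\{b_0\ge1/3\}$. This set is covered by lattice squares $S\subset K$ of side $1/p$ on which $b_0\ge1/6$.

On an interval, a function differs from its mean by at most the $L^1$ norm of its derivative. Applying this in each variable gives

$$\operatorname{osc}_Sv\le Cp\|\nabla v\|_{L^1(S)}+C\|\partial_1\partial_2v\|_{L^1(S)}.$$

Since $|v-I^1v|\le\operatorname{osc}_Sv$ on $S$, Hölder's inequality yields

$$\|v-I^1v\|_{L^s(S)}\le Cp^{-1}\|\nabla v\|_{L^s(S)}+Cp^{-2}\|\partial_1\partial_2v\|_{L^s(S)}.$$

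Next, (10) applied to $\partial_1v$ and to $\partial_2v$ gives

$$\int_{\{b_0\ge1/6\}}(b_1+b_2)|\partial_1\partial_2v|^2\le Cp^2\|\nabla v\|_K^2.$$

The function $(b_1+b_2)^{-1/2}$ belongs to $L^t(K)$ for every $t<4$. As $s<4/3$, the $L^s$ norm of $\partial_1\partial_2v$ over $\{b_0\ge1/6\}$ is therefore at most $C_sp\|\nabla v\|_K$. Summing over the squares finishes the proof. □

### 3.3 Waves that the nodes cannot see

Fix a triangle $K$. For $k=(k_1,k_2)\in\mathbb Z^2$, and with the convention $k_0:=0$, define

$$\theta_k:=2\pi(k_1b_1+k_2b_2),\qquad\xi_k:=\nabla\theta_k,\qquad q_k:=4\pi^2\sum_{i<j}b_ib_j(k_i-k_j)^2.\tag{11}$$

The wave $e^{\mathrm ip\theta_k}$ equals $1$ at every node. The next lemma shows that $\mathbb P_p(K)$ resolves this wave where $q_k<1$, and is almost orthogonal to it where $q_k>1$. The proof is a non-stationary phase argument, as used in semiclassical analysis [21].

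We write $\Pi_n$ for the $L^2(K)$ projection onto $\mathbb P_n(K)$, and $K^\circ$ for the interior of $K$. The notation $O(p^{-\infty})$ means $O(p^{-m})$ for every $m$.

**Lemma 3.3.** *Let $k\in\mathbb Z^2$ and $a\in C_c^\infty(K^\circ)$.*

*(a) If $q_k<1$ on $\operatorname{supp}a$, then $\|(1-\Pi_{p-3})(ae^{\mathrm ip\theta_k})\|_{C^1(K)}=O(p^{-\infty})$.*

*(b) If $q_k>1$ on $\operatorname{supp}a$, then $\|\Pi_p(ae^{\mathrm ip\theta_k})\|_K=O(p^{-\infty})$.*

*Proof.* For smooth $b$, we have $L(be^{\mathrm ip\theta_k})=e^{\mathrm ip\theta_k}(p^2q_kb+pMb+Lb)$, where $M$ is a first-order operator with polynomial coefficients independent of $p$.

Consider $n\ge p-2$ in case (a), and $n\le p$ in case (b). Put $\Lambda:=n(n+2)$ and $\bar n:=\max(n,p)$. For large $p$, we have $|\Lambda-p^2q_k|\ge c\bar n^2$ on $\operatorname{supp}a$. The operator

$$Tb:=(pM+L)\Big(\frac b{\Lambda-p^2q_k}\Big)$$

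thus acts on smooth functions supported in $\operatorname{supp}a$, with $\|Tb\|_{C^m}\le C_m\bar n^{-1}\|b\|_{C^{m+2}}$. By construction,

$$(Tb-b)\,e^{\mathrm ip\theta_k}=(L-\Lambda)\Big(\frac{b\,e^{\mathrm ip\theta_k}}{\Lambda-p^2q_k}\Big),$$

and the right-hand side is annihilated by $\Pi_n-\Pi_{n-1}$. Iterating $m$ times,

$$\|(\Pi_n-\Pi_{n-1})(ae^{\mathrm ip\theta_k})\|_K\le\|T^ma\|_K\le C_m\bar n^{-m}.$$

Summation over $n$ gives (b). Together with (9), it also gives (a). □

**Corollary 3.4.** *Let $F_p=\sum_ka_ke^{\mathrm ip\theta_k}$ be a real-valued finite sum, where the $a_k\in C_c^\infty(K^\circ)$ do not depend on $p$ and $q_k<1$ on $\operatorname{supp}a_k$. For $p\ge3$, there is $F_p^\sharp\in\mathbb P_p(K)$, vanishing on $\partial K$, such that*

$$F_p^\sharp\ge F_p\ \text{ on }K,\qquad\|F_p^\sharp-F_p\|_{C^1(K)}=O(p^{-\infty}).$$

*Proof.* Let $b_K:=b_0b_1b_2$ and $G:=F_p/b_K$. Take $F_p^\sharp:=b_K\big(\Pi_{p-3}G+\|G-\Pi_{p-3}G\|_{L^\infty(K)}\big)$ and apply Lemma 3.3(a). □

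The index $k=0$ is allowed here, since $q_0=0$. If $F_p$ vanishes at the nodes, then $F_p^\sharp$, extended by zero, is a valid test function in (6).

## 4 A priori error estimates

### 4.1 An admissible approximation of the gap

Because of the Runge phenomenon, $I^pw$ cannot be used uniformly in $p$. We interpolate a nonnegative band-limited regularization of $w$ instead.

**Lemma 4.1.** *For $h\le h_0$ and all $p\ge2$, there is $\tilde w\in X_g^p\cap X_+^p$ such that*

$$\|\nabla(w-\tilde w)\|\le\varepsilon_p\delta,\qquad0\le(\lambda,I^1\tilde w)\le\varepsilon_p\delta^2.$$

*Proof.* *Step 1: regularization.* Extend $w$ to $\mathbb R^2$ so that $w\ge0$ and $w-g\in H^2(\mathbb R^2)$. This is done by cutting off any $H^2$ extension of $w-g$ close enough to $\overline\Omega$.

Let $\nu\in(0,1)$, to be fixed below. Choose a radial Schwartz function $\kappa\ge0$ with integral $1$ whose Fourier transform is supported in $\{|\xi|\le\nu\}$; the normalized square of a band-limited radial function will do. Set $w_\delta:=w*\delta^{-2}\kappa(\cdot/\delta)$, so that $w_\delta\ge0$. Since $|1-\hat\kappa(\xi)|\le C\min(1,|\xi|^2)$, Plancherel's theorem and dominated convergence give

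$$\|w-w_\delta\|\le C\delta^2,\qquad\|\nabla(w-w_\delta)\|\le\varepsilon_p\delta.$$

They also show that, as $\delta\to0$, $D^2w_\delta\to D^2w$ in $L^2$ and $\delta^{-2}(w_\delta-w)$ converges in $L^2$ to a multiple of $\Delta w$.

*Step 2: construction.* Let $\chi\in X^1$ equal $1$ at interior vertices and $0$ at boundary vertices. Define

$$\tilde w:=I^p(\chi w_\delta)+(1-\chi)R_{p-1}w\in X_g^p.$$

By (9) with $q=8$ and the Sobolev embedding, for any $n\ge1$,

$$\|R_{2n}w-R_nw\|_{L^\infty}\le C(n^2/h)^{1/4}\,h/n.$$

Summing over dyadic degrees gives $\|w-R_{p-1}w\|_{L^\infty}\le Ch^{3/4}$. We take $h_0$ so small that this bound is at most $g/2$, and that $w\ge g/2$ within distance $3h_0$ of $\partial\Omega$. Then $R_{p-1}w\ge0$ on the support of $1-\chi$, so $\tilde w\in X_+^p$. Moreover, $\chi=1$ on every element that meets $\mathcal C$.

*Step 3: energy error.* We have

$$w-\tilde w=\chi(w-w_\delta)+(1-\chi)(w-R_{p-1}w)+(1-I^p)(\chi w_\delta).$$

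The gradient of the first term has norm at most $\varepsilon_p\delta+C\delta^2/h$. That of the second has norm at most $\varepsilon_p\delta$, by (8) and Hardy's inequality near $\partial\Omega$.

For the third term, $|\psi_\beta|\le p^p/\beta!$ shows that the Lebesgue constant of $I^p$ is at most $(3p)^p/p!\le(3e)^p$. On an element $K$, we may subtract from $w_\delta$ a Taylor polynomial of degree $p-1$, since $\chi$ is affine there. With (9), this gives

$$\|\nabla(1-I^p)(\chi w_\delta)\|_K\le C_1^p\frac{h^p}{p!}M_K,\qquad M_K:=\max_{|\beta|=p}\|\partial^\beta w_\delta\|_{L^\infty(K)}.$$

The spectrum of $w_\delta$ lies in $\{|\xi|\le\nu p/h\}$. The scaled embedding $H^2(K)\subset L^\infty(K)$ therefore gives

$$\sum_KM_K^2\le Cp^5h^{-2}(\nu p/h)^{2p-4}\|D^2w\|_{\mathbb R^2}^2.$$

Hence $\|\nabla(1-I^p)(\chi w_\delta)\|\le C_2^p\nu^{p-2}h\|D^2w\|_{\mathbb R^2}$, where $C_2\ge1$ depends only on the mesh regularity. With $\nu:=1/(2C_2)$, this is at most $C2^{-p}h\le\varepsilon_p\delta$.

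*Step 4: contact term.* On the elements that meet $\mathcal C$, we have $I^1\tilde w=I^1w_\delta$. Since $(\lambda,w)=0$,

$$(\lambda,I^1\tilde w)\le(\lambda,w_\delta-w)+C\delta^2\sum_T\|\lambda\|_T\|D^2w_\delta\|_T,$$

where $T$ runs over the subtriangles. Both terms are $O(\delta^2)$. Divided by $\delta^2$, they converge as $p\to\infty$ to multiples of $(\lambda,\Delta w)$ and $(\lambda,|D^2w|)$. For the second term, we use that the root mean squares of an $L^2$ function over the subtriangles converge in $L^2$ to its modulus. Both limits vanish by (3). □

### 4.2 Two-sided bound

Our first main result is the following.

**Theorem 4.2.** *Let Assumption 2.1 hold and let $h\le h_0$, where $h_0$ does not depend on $p$.*

*(a) For every $p\ge2$, there holds $|||\boldsymbol u-\boldsymbol u_h|||\le C\,h/p$.*

*(b) For $p=4$ and for every $p\ge6$,*

$$|||\boldsymbol u-\boldsymbol u_h|||\ge c\,\mu^{-1/2}\|\lambda\|\,\frac hp,\qquad\|\lambda-\lambda_h\|\ge c\,\|\lambda\|,$$

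*where $c>0$ depends only on the mesh regularity.*

**Remark 4.3.** The proof of (b) uses only (6) and $\lambda\in L^2(\Omega)$. For a fixed degree with a negative weight, it works in any dimension. On tetrahedra, the quadratic vertex weight is $-1/20$. Quadratic elements with constraints at all nodes thus have at most first order there when $\lambda\ne0$, so the obstruction noticed in [14] is a defect of the method and not only of its analysis.

*Proof of Theorem 4.2.* (a) For $\eta\in L^r(\Omega)$, define the seminorm

$$\mathcal D(\eta):=\sup_{0\ne v\in X_0^p}\frac{(\eta,I^1v-v)}{\|\nabla v\|}.$$

The conjugate exponent of $r$ is smaller than $4/3$, so Lemma 3.2 gives

$$\mathcal D(\eta)\le C\delta\|\eta\|_{L^r(\Omega)}.\tag{12}$$

Take $\tilde w$ from Lemma 4.1, and put $E:=\|\nabla(w-w_h)\|$, $A:=\|\nabla(w-\tilde w)\|$, $B:=(\lambda,I^1\tilde w)$, and $v:=w_h-\tilde w$. Since $\lambda\ge0$ and $I^1w_h\ge0$,

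$$(\lambda,\tilde w-w_h)=(\lambda,I^1v-v)-(\lambda,I^1w_h)+B\le\mathcal D(\lambda)(E+A)+B.$$

Then (7) gives $\mu E^2\le\mu EA+\mathcal D(\lambda)(E+A)+B$. If $t:=\mu E-\mathcal D(\lambda)$ is positive, it follows that $t\le2\mu A+\mu B/t$. In all cases, therefore,

$$\mu E\le\mathcal D(\lambda)+2\mu A+(\mu B)^{1/2}\le\mathcal D(\lambda)+\varepsilon_p\delta.\tag{13}$$

We conclude by (4), (8), and (12).

(b) We first construct $\Phi\in X_+^p$ such that

$$\|\Phi\|_{L^\infty}\le C,\qquad\|\nabla\Phi\|_{L^\infty}\le C/\delta,\qquad|K|^{-1}\int_K\Phi=-c_p\le-c\quad\forall K\in\mathcal T_h,\tag{14}$$

with constants depending only on the mesh regularity.

On the reference triangle, take $k=(1,0)$, for which $q_k=4\pi^2b_1(1-b_1)$. Fix a nonzero $a\ge0$ in $C_c^\infty(K^\circ\cap\{q_k<1\})$. The function $F_p:=a(\cos p\theta_k-1)$ vanishes at the nodes, and its integral tends to $-\int a$. So there is a universal $p_0$ such that, for $p\ge p_0$, the affine copies of $F_p^\sharp$ on all elements define a suitable $\Phi$.

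For the finitely many $p<p_0$ under consideration, let $\Phi$ be the sum of the basis functions $\psi_x$ whose weight is negative. The weight of a node is the same in all elements containing it, and Lemma 3.1 gives (14).

We may assume $\lambda\ne0$. Fix $\zeta\in C_c^\infty(\Omega)$ with $\zeta\ge0$, $\|\zeta\|=1$, and $(\lambda,\zeta)\ge\|\lambda\|/2$. Let $\zeta_h$ be the piecewise constant function given by the values of $\zeta$ at the barycenters. Set

$$\phi:=\zeta_h\Phi\quad\text{if }p\ge p_0,\qquad\phi:=I^p(\zeta\Phi)\quad\text{if }p<p_0.$$

In both cases $\phi\in X_0^p\cap X_+^p$, and on each element $|\phi-\zeta_h\Phi|+h|\nabla(\phi-\zeta_h\Phi)|\le C_\zeta h$. For $h\le h_0$, we thus have $\|\phi\|\le C$ and $\|\nabla\phi\|\le C/\delta$, with $C$ as in (14). If $\bar\lambda$ denotes the elementwise mean of $\lambda$, then

$$-(\lambda,\phi)\ge c\,(\lambda,\zeta_h)-C\|\lambda-\bar\lambda\|-C_\zeta h\|\lambda\|.$$

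The right-hand side does not involve $p$, and it exceeds $c\|\lambda\|/4$ for $h\le h_0$. Both estimates now follow from (6), the Cauchy–Schwarz inequality, and (4). □

### 4.3 The degrees two, three, and five

For $0<\sigma\le1$, we write $\phi\in B^\sigma_{2,\infty}(\Omega)$ if $\phi\in L^2(\Omega)$ and $\|\phi(\cdot+y)-\phi\|_{\Omega\cap(\Omega-y)}\le C|y|^\sigma$ for all $y$. Bounded functions of bounded variation satisfy this with $\sigma=1/2$.

The next result is classical in substance for $p=2$, see [8, 20]. Our treatment of the cut elements borrows an idea of Drouet and Hild [12].

**Theorem 4.4.** *Let Assumption 2.1 hold, let $p\in\{2,3,5\}$, and let $h\le h_0$. If $D^2u_1$, $D^2u_2$, and $\lambda$ belong to $B^\sigma_{2,\infty}(\Omega)$, then*

$$|||\boldsymbol u-\boldsymbol u_h|||\le Ch^{1+\sigma}.$$

**Remark 4.5.** Theorems 4.2 and 4.4 apply to common data. For example, take $z$ constant and $\lambda$ the indicator function of a disk. Take $w\ge0$ radial, $C^1$, and piecewise polynomial in the radius, equal to $0$ on that disk and to $g$ outside a larger disk compactly contained in $\Omega$. Define the loads by (2). The error is then $O(h^{3/2})$ for $p=2,3,5$, and exactly of order $h$ for every other fixed $p\ge2$.

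*Proof of Theorem 4.4.* Let $B_K$ be the intersection of $\Omega$ with the disk of radius $2h$ about the barycenter of $K$. If $K$ meets $\mathcal C$, this is a full disk, by the choice of $h_0$ in Lemma 4.1. Set

$$\Theta_K(\phi)^2:=\int_{B_K}\int_{B_K}|\phi(x)-\phi(y)|^2\,dx\,dy.$$

By finite overlap, $\sum_K\Theta_K(\phi)^2\le Ch^{2+2\sigma}$ for $\phi\in B^\sigma_{2,\infty}(\Omega)$.

Take $\tilde w:=I^pw$. Since $I^p$ reproduces quadratic polynomials, $\|\nabla(w-\tilde w)\|_K\le C\Theta_K(D^2w)$, and likewise for $z$. Therefore

$$\|\nabla(w-\tilde w)\|+\|\nabla(z-z_h)\|+h\|\lambda-\bar\lambda\|\le Ch^{1+\sigma}.$$

The weights being nonnegative, $\int_Kw_h\ge0$ for every $K$. Poincaré's inequality then gives

$$(\lambda,\tilde w-w_h)\le Ch\|\lambda-\bar\lambda\|\,\|\nabla(\tilde w-w_h)\|+\sum_K\|\lambda\|_{L^1(K)}\|w\|_{L^\infty(K)}.\tag{15}$$

Only elements that contain a point $x_0\in\mathcal C$ contribute to the sum. For such an element, the embedding $W^{2,1}\subset C^0$ in two dimensions provides an affine function $\ell$ with

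$$\|w-\ell\|_{L^\infty(B_K)}\le d:=C\|D^2w\|_{L^1(B_K)}.$$

For $x\in K$, the point $2x_0-x$ lies in $B_K$. As $w\ge0$ and $w(x_0)=0$, we get $\ell(x)=2\ell(x_0)-\ell(2x_0-x)\le3d$. Thus $\|w\|_{L^\infty(K)}\le4d$. Finally, by (3),

$$\|\lambda\|_{L^1(B_K)}\|D^2w\|_{L^1(B_K)}=\int_{B_K\cap\mathcal C}\int_{B_K\setminus\mathcal C}|\lambda(x)-\lambda(y)|\,|D^2w(x)-D^2w(y)|\,dy\,dx\le\Theta_K(\lambda)\,\Theta_K(D^2w).$$

The sum in (15) is therefore $O(h^{2+2\sigma})$. The result follows from (7), Young's inequality, and (4). □

## 5 Asymptotic distribution of the error

We now fix the mesh and let $p\to\infty$. With the notation (11) on each element $K$, define

$$\varrho(x):=\sum_{\substack{k\in\mathbb Z^2\setminus\{0\}\\ q_k(x)<1}}\frac1{|\xi_k|^2},\qquad x\in K^\circ.\tag{16}$$

The sum is finite at each point. It does not depend on the numbering of the vertices, since $\xi_k$ and $q_k$ depend only on the differences $k_i-k_j$.

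**Lemma 5.1.** *The function $\varrho$ belongs to $L^2(\Omega)$. It is positive exactly where*

$$\min_ib_i<\tau:=\tfrac12\big(1-\sqrt{1-\pi^{-2}}\big)\approx0.026.$$

*Proof.* By symmetry, consider a point with $b_0\ge1/3$ and $b_1\ge b_2$. Then $q_k<1$ forces $|k_1|\le Cb_1^{-1/2}$. Summing $|k|^{-2}$ over these $k$ gives $\varrho\le Ch^2(1+|\log b_1|)$, which is square integrable.

If $k\ne0$, one of the integers $k_0,k_1,k_2$, say $k_i$, differs from the other two. Then $q_k\ge4\pi^2b_i(1-b_i)$, and equality is attained for a suitable $k$. Hence $\min_{k\ne0}q_k=4\pi^2m(1-m)$ with $m:=\min_ib_i$. This is smaller than $1$ exactly when $m<\tau$. □

Our second main result identifies the leading term of the error and its location.

**Theorem 5.2.** *Let Assumption 2.1 hold and fix a mesh with $h\le h_0$. For every open set $O\subset\Omega$ whose boundary has measure zero,*

$$\lim_{p\to\infty}p^2\,|||\boldsymbol u-\boldsymbol u_h|||_O^2=\Big(\frac1{\mu_1}+\frac1{\mu_2}\Big)\int_O\lambda^2\varrho.\tag{17}$$

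**Remark 5.3.** The layer $\{\varrho>0\}$ occupies the fraction $1-(1-3\tau)^2\approx0.15$ of each element. Outside it, the error is $o(1/p)$. The free boundary contributes no term of its own to (17). By Theorem 4.2(b), the limit for $O=\Omega$ is positive whenever $\lambda\ne0$.

*Proof of Theorem 5.2.* The argument uses oscillating test functions, in the spirit of two-scale convergence [1]. By (4) and (8), only $w-w_h$ matters. Put $\Gamma(O):=(\int_O\lambda^2\varrho)^{1/2}$.

*Step 1: lower bound on any open set $O$.* On each element, choose finitely many real functions $a_k=a_{-k}\in C_c^\infty(O\cap K^\circ\cap\{q_k<1\})$, $k\ne0$. The function $F_p:=\sum_ka_k(e^{\mathrm ip\theta_k}-1)$ is real and vanishes at the nodes. Let $\phi_p:=F_p^\sharp$ on each element, so that $\phi_p\in X_0^p\cap X_+^p$. By Corollary 3.4 and the Riemann–Lebesgue lemma,

$$-(\lambda,\phi_p)\to\sum_{K,k}(\lambda,a_k)_K,\qquad p^{-2}\|\nabla\phi_p\|_O^2\to\sum_{K,k}|\xi_k|^2\|a_k\|_K^2,\qquad\|\nabla\phi_p\|_{\Omega\setminus O}\to0.$$

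Insert $\phi_p$ in (6) and let $p\to\infty$. Then let $a_k$ approach $|\xi_k|^{-2}\lambda\mathbf 1_{O\cap\{q_k<1\}}$ in $L^2(K)$, for more and more indices $k$. This gives

$$\liminf_{p\to\infty}\mu p\,\|\nabla(w-w_h)\|_O\ge\Gamma(O).\tag{18}$$

*Step 2: upper bound on $\Omega$.* We claim that every $\eta\in C_c^\infty(\bigcup_KK^\circ)$ satisfies

$$\limsup_{p\to\infty}p\,\mathcal D(\eta)\le\Big(\int_\Omega\eta^2\varrho\Big)^{1/2}.\tag{19}$$

Let $v\in X_0^p$ with $\|\nabla v\|=1$, so that $\|v\|_{H^1(\Omega)}\le C$. All remainders below are uniform in $v$.

Fix $K$. The hat functions of the submesh associated with nodes in $K^\circ$ are translates of one even function $\varphi$, whose integral is the area $2|K|/p^2$ of a lattice cell. Let $\eta_p$ be the convolution of $\eta|_K$ with $\varphi/\int\varphi$. For large $p$, it is supported in a fixed compact subset of $K^\circ$. Since $\varphi$ is even, $\eta_p-\eta=O(p^{-2})$ in every $C^m$ norm. Poisson's summation formula gives

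$$(\eta,I^1v)_K=\frac{2|K|}{p^2}\sum_{x\text{ node}}\eta_p(x)v(x)=\sum_{k\in\mathbb Z^2}\int_K\eta_p\,v\,e^{\mathrm ip\theta_k}.$$

The term $k=0$ equals $(\eta,v)_K+O(p^{-2})$.

Applying (10) on nested triangles inside $K$ shows that $\|D^3(\eta_pv)\|_K\le Cp^2$. After three integrations by parts, the terms with $|k|>k_*$ therefore add up to at most

$$C\sum_{|k|>k_*}(p|k|)^{-3}p^2\le\frac C{p\,k_*}.$$

For a fixed $k\ne0$, we replace $\eta_p$ by $\eta$ and integrate by parts once. We integrate by parts once more in the term containing $\nabla\eta$. This yields

$$p\int_K\eta_p\,v\,e^{\mathrm ip\theta_k}=\frac{\mathrm i}{|\xi_k|^2}\int_K\eta\,e^{\mathrm ip\theta_k}\,\xi_k\cdot\nabla v+O(p^{-1}).$$

By Lemma 3.3(b) and density, $\Pi_p(\eta\mathbf 1_{\{q_k>1\}}e^{\mathrm ip\theta_k})\to0$ in $L^2(K)$. Moreover, $\xi_k\cdot\nabla v\in\mathbb P_p(K)$, and $\{q_k=1\}$ is a null set. The last integral can thus be restricted to $\{q_k<1\}$, at a cost $o(1)$. Summing over $k$ and $K$, we obtain

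$$p\,(\eta,I^1v-v)\le\|\boldsymbol G_p\|+o(1)+\frac C{k_*},\qquad\boldsymbol G_p|_K:=\eta\sum_{0<|k|\le k_*}\mathbf 1_{\{q_k<1\}}\frac{\mathrm i\,\xi_k}{|\xi_k|^2}e^{\mathrm ip\theta_k}.$$

By the Riemann–Lebesgue lemma, the cross terms in $\|\boldsymbol G_p\|^2$ vanish in the limit, so $\lim\|\boldsymbol G_p\|^2\le\int_\Omega\eta^2\varrho$. Letting $k_*\to\infty$ proves (19).

By (12) and Lemma 5.1, inequality (19) extends by density to all $\eta\in L^r(\Omega)$. Taking $\eta=\lambda$ and using (13) gives

$$\limsup_{p\to\infty}\mu p\,\|\nabla(w-w_h)\|\le\Gamma(\Omega).\tag{20}$$

*Step 3: conclusion.* Apply (18) to $O$ and to $\Omega\setminus\overline O$. Since $\Gamma(O)^2+\Gamma(\Omega\setminus\overline O)^2=\Gamma(\Omega)^2$, comparison with (20) shows that $\mu p\|\nabla(w-w_h)\|_O\to\Gamma(O)$. Together with (4), this is (17). □

## 6 Consequence for the a posteriori error estimator

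Let $\lambda_h^{\rm pos}:=\max(\lambda_h,0)$ and $\lambda_h^{\rm neg}:=\min(\lambda_h,0)$. Set $C_\Omega:=h_\Omega C_{\rm PF}\mu^{-1/2}$, where $h_\Omega C_{\rm PF}$ is the Poincaré–Friedrichs constant of $\Omega$. At the exact discrete solution, the estimator of [11, Theorem 5.1] reads

$$\eta_{\rm est}^2=\big(\eta_1+|||\boldsymbol s_h-\boldsymbol u_h|||+C_\Omega\|\lambda_h^{\rm neg}\|\big)^2+2C_\Omega\|\lambda_h^{\rm pos}\|\,|||\boldsymbol s_h-\boldsymbol u_h|||+2(\lambda_h^{\rm pos},w_h).\tag{21}$$

Here $\eta_1\ge0$ gathers the flux and oscillation terms, and $\boldsymbol s_h\in X_g^p\times X_0^p$ is any pair with $s_{1h}\ge s_{2h}$ in $\Omega$. It is proved in [11] that $\eta_{\rm est}$ bounds the error from above. No efficiency is claimed there for the nonconformity terms when $p\ge2$, and the next result shows that it fails as $p\to\infty$.

**Theorem 6.1.** *Let Assumption 2.1 hold, let $\lambda\ne0$, and fix a mesh with $h\le h_0$. Then, for any choice of the flux and potential reconstructions,*

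$$\liminf_{p\to\infty}\eta_{\rm est}\ge C_\Omega\liminf_{p\to\infty}\|\lambda_h^{\rm neg}\|>0.$$

*In particular, the effectivity index $\eta_{\rm est}/|||\boldsymbol u-\boldsymbol u_h|||$ grows at least linearly in $p$.*

*Proof.* With $s:=s_{1h}-s_{2h}\ge0$, we have

$$(\lambda_h^{\rm pos},w_h)\ge(\lambda_h^{\rm pos},w_h-s)\ge-C_\Omega\|\lambda_h^{\rm pos}\|\,|||\boldsymbol s_h-\boldsymbol u_h|||.$$

Hence $\eta_{\rm est}\ge C_\Omega\|\lambda_h^{\rm neg}\|$, and it remains to bound $\|\lambda_h^{\rm neg}\|$ from below.

*Step 1: polynomial growth of $\|\lambda_h\|$.* Let $P$ be the product of the distances to the $m$ lines that carry the sides of $\Omega$. For $p\ge m$, $P$ belongs to $X_0^p$, and $P\ge cp^{-m}$ at the interior nodes. By (5) and Theorem 4.2(a), $(\lambda_h,P)\le C$. The nonnegative numbers $(\lambda_h,\psi_x)$ thus add up to at most $Cp^m$. Using (9),

$$\|\lambda_h\|^2=\sum_x\lambda_h(x)(\lambda_h,\psi_x)\le Cp^{m+2}\|\lambda_h\|.$$

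Consequently, the scalar product of $\lambda_h$ with a function of norm $O(p^{-\infty})$ tends to zero.

*Step 2: a nonnegative test function.* By Remark 5.3, $\int_\Omega\lambda^2\varrho>0$. Since $q_{2k}=4q_k$, at almost every point where $\varrho>0$ we can double $k$ repeatedly until $q_k<1<q_{2k}$. So there exist an element $K$, an index $k\ne0$, and $a\in C_c^\infty(K^\circ)$ such that $0\le a\le1$, $(\lambda,a)>0$, and $q_k<1<q_{2k}$ on $\operatorname{supp}a$. With $F_p:=4a(\cos p\theta_k-1)$, consider

$$v_p:=2a(1-\cos p\theta_k)^2=-F_p-a+a\cos p\theta_{2k},\qquad0\le v_p\le8.$$

We test $\lambda_h$ with each of the three terms.

- Since $F_p$ vanishes at the nodes, $F_p^\sharp\in X_+^p$. By (5), $(\lambda_h,F_p)=(\lambda_h,F_p^\sharp)+o(1)\ge o(1)$.
- By (5) and Theorem 4.2(a), $(\lambda_h,a)=(\lambda_h,a^\sharp)+o(1)=(\lambda,a)+o(1)$.
- Since $\lambda_h|_K\in\mathbb P_p(K)$, Lemma 3.3(b) gives $(\lambda_h,a\cos p\theta_{2k})=o(1)$.

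Therefore

$$8\|\lambda_h^{\rm neg}\|_{L^1(\Omega)}\ge-(\lambda_h,v_p)\ge(\lambda,a)+o(1),$$

which proves the lower bound. The statement on the effectivity index follows from Theorem 4.2(a). □

## 7 Conclusions

Under Assumption 2.1 and on sufficiently fine meshes, the discretization with constraints at the equispaced Lagrange nodes converges for every degree. When the contact force is nonzero, only the degrees $2$, $3$, and $5$ can exceed first order in $h$, and they do so under additional regularity. For all other $p\ge2$, the error is equivalent to $h/p$, and the discrete contact force does not converge in $L^2$. On a fixed mesh, the leading term of the error is given by (17), while the estimator (21) stagnates as $p\to\infty$.

Two questions remain open. We have not identified the asymptotic constant for fixed $p$ and $h\to0$. We also do not know whether the estimator (21) tends to zero in that regime for the degrees with a negative weight.
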